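# A SHORT PROOF OF STRONG CONSISTENCY OF THE GRADE ESTIMATOR OF KULLBACK–LEIBLER INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mielniczuk (1992) proved that a truncated histogram estimator of the Kullback–Leibler information number, based on ranks, is strongly consistent if the grade density is bounded and the cell width and truncation level decrease slowly enough. A short self-contained proof is given: the histogram is squeezed between two difference quotients of the grade distribution function, and bounded convergence is applied. The condition on the cell width is retained, while the truncation level may tend to zero at any rate or be zero. An additional application of Jensen's inequality removes the boundedness assumption.

**1. Introduction.** Consider real random variables $X$ and $Y$ whose distribution functions are $F_1$ and $F_2$. In all that follows $F_1$ is continuous and $F_2$ has a density $h$ with respect to $F_1$. The substitution $x=F_1^{-1}(u)$, for which $F_1(x)=u$, shows that $F_1(Y)$ has the Lebesgue density $g=h\circ F_1^{-1}$ on $(0,1)$. This is the *grade density*. We put $g=0$ elsewhere and write $G$ for the distribution function of $F_1(Y)$. Let $\varphi(u)=u\log u$ with $\varphi(0)=0$. The same substitution expresses the Kullback–Leibler information number as

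$$\mathrm{KL}(F_2,F_1)=\int\log h\,dF_2=\int\varphi(h)\,dF_1=\int_0^1\varphi(g). \tag{1.1}$$

Mielniczuk [6] estimated (1.1) by replacing $g$ with a histogram of ranks. His main result, Theorem 2.1 of [6], is the strong consistency of this estimator for bounded $g$. His proof compares the rank histogram with the histogram of the unobservable variables $F_1(Y_j)$, and applies the entropy consistency theorem of Györfi and van der Meulen [3] to the latter. It then bounds three error terms, using the truncation to control the logarithm near zero.

Later work concerns related estimators. Wang, Kulkarni and Verdú [11] proved strong consistency for partitions into empirically equiprobable intervals. Silva and Narayanan [9] treated a modified histogram on multivariate data-dependent partitions by Vapnik–Chervonenkis methods. Bu et al. [1] studied a one-sample version, for $h$ bounded away from zero and infinity, using an inequality of Lugosi and Nobel [5]. Stein and de Frutos [10] represent a smoothed rank divergence as an integral functional of a step function. They prove that its population value converges when $g$ is continuous and the generator of the divergence is Lipschitz on the range of $g$.

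In Section 2 we prove Mielniczuk's theorem directly. The proof needs no second histogram, no entropy consistency theorem, no bound over families of partitions and no estimate of the logarithm. The only properties of $\varphi$ it uses are continuity and $\varphi(0)=0$. Section 3, which is not needed for that theorem, covers unbounded $g$ under the same condition on the cell width.

The ingredients are classical. The displacement of the ranks is controlled by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [2], as it is in [6]; see also [4] for the empirical counterpart of $G$. Bounding the error of a density estimate by a Kolmogorov distance divided by the bandwidth goes back to Nadaraya [7]. The simplification comes from comparing the rank histogram with $G$ itself, and from never separating the two factors of $u\log u$.

Let $(X_j)$ and $(Y_j)$ be i.i.d. sequences from $F_1$ and $F_2$, not necessarily independent of each other. Denote by $F_n^1$ the empirical distribution function of $X_1,\dots,X_n$. For positive integers $k_n$ put $b_n=1/k_n$, and divide $[0,1]$ into the cells $A_{n1}=[0,b_n]$ and $A_{ni}=((i-1)b_n,ib_n]$, $2\le i\le k_n$. Given truncation levels $a_n\ge0$, the estimators of [6] are

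$$\hat g_n(x)=\frac{\#\{j\le n\colon F_n^1(Y_j)\in A_{ni}\}}{nb_n}\quad\text{for }x\in A_{ni}, \tag{1.2}$$

$$\widehat{\mathrm{KL}}_n=\int_{\{x\in[0,1]\colon\, \hat g_n(x)\ge a_n\}}\varphi(\hat g_n(x))\,dx. \tag{1.3}$$

**2. Strong consistency for a bounded grade density.** We use the DKW inequality in the following crude form, whose standard proof is recalled in Remark 2.3. If $H_n$ is the empirical distribution function of $n$ independent observations from a distribution function $H$, then

$$P\big(\sup|H_n-H|>\delta\big)\le4\exp(-n\delta^2/2),\qquad\delta>0. \tag{2.1}$$

Let $G_n$ be the empirical distribution function of $F_1(Y_1),\dots,F_1(Y_n)$, and put

$$\Delta_n=\max\{\sup|F_n^1-F_1|,\ \sup|G_n-G|\}.$$

We begin with a deterministic inequality.

LEMMA 1. *If $x$ belongs to the cell $A_{ni}$ with endpoints $s<t$, then*

$$G(t-\Delta_n)-G(s+\Delta_n)-2\Delta_n\ \le\ b_n\hat g_n(x)\ \le\ G(t+\Delta_n)-G(s-\Delta_n)+2\Delta_n. \tag{2.2}$$

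Proof. Since $|F_n^1(Y_j)-F_1(Y_j)|\le\Delta_n$, we have

$$F_1(Y_j)\in(s+\Delta_n,t-\Delta_n]\ \Longrightarrow\ F_n^1(Y_j)\in A_{ni}\ \Longrightarrow\ F_1(Y_j)\in[s-\Delta_n,t+\Delta_n].$$

The proportion of the points $F_1(Y_j)$ in any interval differs from the $G$-probability of that interval by at most $2\Delta_n$. This gives (2.2). If the first interval is empty, the left-hand side of (2.2) is nonpositive, so the bound still holds. ∎

THEOREM 2.1. *Suppose that the grade density is bounded and that*

(A) *$b_n\to0$ and $\sum_n\exp(-cnb_n^2)<\infty$ for every $c>0$;*

(B) *$a_n\ge0$ and $a_n\to0$.*

*Then $\widehat{\mathrm{KL}}_n\to\mathrm{KL}(F_2,F_1)$ a.s.*

Remark 2.1. Theorem 2.1 of [6] assumes that $0<a_n\to0$ and that $\sum\exp(-cn\varepsilon_n^2b_n^2)<\infty$ for all $c>0$, where $0<\varepsilon_n=o(a_n)$. Since eventually $\varepsilon_n\le1$, these assumptions imply (B) and the summability in (A). The requirement $b_n\to0$ is tacit in [6] and cannot be omitted (Remark 2.2). Thus the statement above contains that theorem.

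Proof. By (2.1), $P(\Delta_n>\delta b_n)\le8\exp(-n\delta^2b_n^2/2)$ for every $\delta>0$. Hence (A) and the Borel–Cantelli lemma give

$$\Delta_n=o(b_n)\quad\text{a.s.} \tag{2.3}$$

Fix an outcome for which (2.3) holds.

By Lebesgue's differentiation theorem, $G'(x)=g(x)$ for almost every $x\in(0,1)$. Take such an $x$. Each of the four arguments $u$ of $G$ in (2.2) lies within $b_n+\Delta_n$ of $x$, so $G(u)=G(x)+g(x)(u-x)+o(b_n)$. Both bounds in (2.2) therefore equal $g(x)b_n+o(b_n)$, and

$$\hat g_n\to g\quad\text{almost everywhere on }[0,1]. \tag{2.4}$$

If $g\le M$, then (2.2) also gives $0\le\hat g_n\le M+2(M+1)\Delta_n/b_n\le M+1$ for large $n$. Since $\varphi$ is continuous on $[0,M+1]$, bounded convergence yields

$$\int_0^1\varphi(\hat g_n)\to\int_0^1\varphi(g)=\mathrm{KL}(F_2,F_1).$$

Finally, the truncation is negligible:

$$\Big|\widehat{\mathrm{KL}}_n-\int_0^1\varphi(\hat g_n)\Big|\le\max_{0\le u\le a_n}|\varphi(u)|\to0. \tag{2.5}$$

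This proves the theorem. ∎

Remark 2.2. If $b_n\not\to0$, then $k_n$ equals some fixed $k$ along a subsequence. Let $F_1$ be uniform on $[0,1]$, and let $g$ be a nonconstant continuous density on $[0,1]$ with period $1/k$. Since $\Delta_n\to0$ a.s., Lemma 1 shows that along the subsequence $\hat g_n\to1$ uniformly a.s. Thus $\widehat{\mathrm{KL}}_n\to0$ along it, although $\mathrm{KL}(F_2,F_1)>0$.

Remark 2.3. For completeness we derive (2.1) from a well-known martingale (cf. [8]). By the quantile transformation it suffices to consider observations $U_j$ uniform on $[0,1]$. The process

$$S_t=\frac{n(H_n(t)-t)}{1-t}=\sum_{j=1}^n\Big(1-\frac{I\{U_j>t\}}{1-t}\Big),\qquad0\le t\le\tfrac12,$$

is a right-continuous martingale, because $P(U_j>t\mid U_j>s)=(1-t)/(1-s)$ for $s\le t$. Moreover, $S_{1/2}$ is a sum of $n$ independent symmetric signs. Doob's maximal inequality applied to $\exp(\pm\delta S_t)$ gives

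$$P\Big(\sup_{0\le t\le1/2}|H_n(t)-t|>\delta\Big)\le P\Big(\sup_{0\le t\le1/2}|S_t|>n\delta\Big)\le2e^{-n\delta^2}(\cosh\delta)^n\le2e^{-n\delta^2/2}.$$

Replacing $U_j$ by $1-U_j$ gives the same bound on $[1/2,1]$, and (2.1) follows.

**3. Extension to unbounded grade densities.** Consistency without a bound on the density ratio is known for related partition estimators (see [9] and [11]). For (1.3) it follows from Lemma 1 by the familiar pairing of Fatou's lemma with Jensen's inequality.

THEOREM 3.1. *Under* (A) *and* (B), *$\widehat{\mathrm{KL}}_n\to\mathrm{KL}(F_2,F_1)$ a.s. for every grade density $g$, whether $\mathrm{KL}(F_2,F_1)$ is finite or infinite.*

Proof. Boundedness was not used in (2.3), (2.4) or (2.5). It is therefore enough to fix an outcome satisfying (2.3) and show that $\int_0^1\varphi(\hat g_n)\to\int_0^1\varphi(g)$. If the last integral is infinite, this follows from (2.4) and Fatou's lemma, since $\varphi\ge-1/e$.

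Suppose that it is finite. For $K>0$ write

$$\varphi=\min(\varphi,K)+\psi_K,\qquad\psi_K=\max(\varphi-K,0).$$

The function $\psi_K$ is convex and nondecreasing on $[0,\infty)$, and it vanishes on $[0,1]$. As $g$ and $\varphi(g)$ are integrable, so is $\varphi(2g+1)$. By dominated convergence,

$$r_K:=\int_0^1\psi_K(2g+1)\to0\quad\text{as }K\to\infty.$$

Let $J_{ni}$ be the interval of length $2b_n$ with the same centre as $A_{ni}$. For $n$ so large that $2\Delta_n\le b_n$, Lemma 1 gives

$$\hat g_n(x)\le\frac1{b_n}\int_{J_{ni}}g+1=\frac1{2b_n}\int_{J_{ni}}(2g+1),\qquad x\in A_{ni}.$$

Almost every point lies in at most two of the $J_{ni}$, and $\psi_K(2g+1)=0$ outside $[0,1]$. Hence Jensen's inequality yields

$$0\le\int_0^1\psi_K(\hat g_n)\le\frac12\sum_{i=1}^{k_n}\int_{J_{ni}}\psi_K(2g+1)\le r_K.$$

Also $0\le\int_0^1\psi_K(g)\le r_K$. The function $\min(\varphi,K)$ is bounded and continuous, so (2.4) gives $\int_0^1\min(\varphi(\hat g_n),K)\to\int_0^1\min(\varphi(g),K)$. Consequently

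$$\limsup_{n\to\infty}\Big|\int_0^1\varphi(\hat g_n)-\int_0^1\varphi(g)\Big|\le r_K,$$

and letting $K\to\infty$ completes the proof. ∎

## REFERENCES

[1] Y. Bu, S. Zou, Y. Liang and V. V. Veeravalli, *Universal outlying sequence detection for continuous observations*, arXiv:1509.07040, 2015.

[2] A. Dvoretzky, J. Kiefer and J. Wolfowitz, *Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator*, Ann. Math. Statist. 27 (1956), pp. 642–669.

[3] L. Györfi and E. C. van der Meulen, *Density-free convergence properties of various estimators of entropy*, Comput. Statist. Data Anal. 5 (1987), pp. 425–436.

[4] F. Hsieh and B. W. Turnbull, *Nonparametric and semiparametric estimation of the receiver operating characteristic curve*, Ann. Statist. 24 (1996), pp. 25–40.

[5] G. Lugosi and A. Nobel, *Consistency of data-driven histogram methods for density estimation and classification*, Ann. Statist. 24 (1996), pp. 687–706.

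[6] J. Mielniczuk, *Grade estimation of Kullback–Leibler information number*, Probab. Math. Statist. 13 (1992), pp. 139–147.

[7] E. A. Nadaraya, *On non-parametric estimates of density functions and regression curves*, Theory Probab. Appl. 10 (1965), pp. 186–190.

[8] G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics*, Wiley, New York 1986.

[9] J. Silva and S. S. Narayanan, *Information divergence estimation based on data-dependent partitions*, J. Statist. Plann. Inference 140 (2010), pp. 3180–3198.

[10] V. Stein and J. M. de Frutos, *Approximating f-divergences with rank statistics*, arXiv:2601.22784, 2026.

[11] Q. Wang, S. R. Kulkarni and S. Verdú, *Divergence estimation of continuous distributions based on data-dependent partitions*, IEEE Trans. Inform. Theory 51 (2005), pp. 3064–3074.
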